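\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bxi}{\bm{\xi}}
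\newcommand{\cM}{\mathcal{M}_K}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Evaluating and Selecting Noisy ICA Solutions\\ from a Dimension-Free Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In noisy Independent Component Analysis (ICA), $k$ independent sources are observed through an unknown mixing matrix and Gaussian noise of unknown covariance. Kumar, Sarkar, Bickel and Bean asked for a diagnostic that tells, without ground truth, which algorithm has solved a given instance best. We show that judging a solution takes far less data than finding one. Estimating the mixing matrix requires a sample size $n$ of order at least $k$. We give a score that measures the root mean square column error of a given candidate, up to a constant factor and an additive $O(1/\sqrt n)$, in every dimension. We also give a rule that matches the best of $M$ candidates, up to a constant factor and an additive $O(\sqrt{\log M/(nk)})$. A bounded number of held-out samples is therefore enough, and selection becomes easier as $k$ grows. The constant factors can be made close to one when no column of the evaluated candidate, or of the best candidate, is grossly wrong. Both procedures run in polynomial time, and both additive terms are minimax optimal. The results hold for well-conditioned mixtures of subgaussian sources that are bounded away from Gaussian, with no condition on any particular cumulant. For selection, four moments suffice once $n$ is of order $\log M$.
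\end{abstract}

\section{Introduction}
Independent Component Analysis (ICA) explains a multivariate signal as a linear mixture of independent sources~\cite{comon}. In its noisy form, the observations are independent copies of
\begin{equation}\label{eq:model}
\bx=B\bz+\bg .
\end{equation}
Here $B\in\R^{k\times k}$ is the mixing matrix, $\bz$ has independent, mean zero, non-Gaussian coordinates, and $\bg\sim N(\bm 0,\Sigma)$ is independent of $\bz$. The matrix $B$, the $k$ source laws and the covariance $\Sigma$ are all unknown.

Many algorithms estimate $B$, some designed for $\Sigma=0$~\cite{jade,fastica,ek,cb} and some for general noise~\cite{agms,gvx,vbr}. Their accuracy varies greatly with the sources, and a user who does not know $B$ cannot see which of them has worked. Kumar, Sarkar, Bickel and Bean~\cite{ksbb} made this their central question. They introduced an independence score corrected for Gaussian noise, and a Meta algorithm that returns the candidate with the smallest score. They proved that the score vanishes exactly at correct solutions and that its empirical version converges. Two properties that a user needs were supported only by experiments: that the size of a score reflects the error of the candidate, and that the selected candidate is about as good as the best one.

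One could evaluate a candidate by comparing it with a provably accurate estimate, but this is as expensive as solving the problem again. Even without noise, the minimax column error from $n$ samples is of order $\min(1,\sqrt{k/n})$, and there is evidence from low-degree polynomials that efficient estimators need about $k^2$ samples~\cite{ay}. We show that a diagnostic need not pay for the dimension at all. The additive errors of the three tasks are
\[
\underbrace{\sqrt{k/n}}_{\text{estimating }B}
\qquad\qquad
\underbrace{\sqrt{1/n}}_{\text{evaluating a candidate}}
\qquad\qquad
\underbrace{\sqrt{\log M/(nk)}}_{\text{selecting among }M\text{ candidates}} .
\]
The last two remain valid when $n$ is a constant and $k\to\infty$. In that regime neither $B$, nor $\Sigma$, nor the law of any single source can be estimated consistently.

Section~\ref{sec:background} gives the assumptions and discusses earlier work. Section~\ref{sec:main} contains the score, the selection rule, their guarantees and the matching lower bounds. Section~\ref{sec:analysis} states the local and global estimates behind them. All proofs are in the Appendix.

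\section{Background and overview}\label{sec:background}

\textbf{Notation:} Vectors are bold. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{\psi_2}=\inf\{s>0:\E e^{Z^2/s^2}\le2\}$. For $K\ge1$, let $\cM$ be the set of $k\times k$ matrices $A$ with unit columns and $\|A\|,\|A^{-1}\|\le K$. A candidate $A\in\cM$ has columns $\ba_i$, and $A^{-1}$ has rows $\bal_i^T$. The columns of $B$ are $\bb_i$. Candidates are fixed, or computed from data independent of the $n$ \emph{held-out} samples used to judge them.

\medskip\noindent
\textbf{Identifiability and error metric:} The scale of a column can be absorbed in its source, so we take $\|\bb_i\|=1$. The order and signs of the columns remain unidentifiable. Let $\dist(A,A')=\min_\Pi\|A-A'\Pi\|_F$, the minimum being over signed permutation matrices. This satisfies the triangle inequality. Arrange the columns of $B$ to attain $\dist(A,B)$, and put
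\[
\ell(A)=\Big(\frac1k\sum_i\|\ba_i-\bb_i\|^2\Big)^{1/2},\qquad
\ell_4(A)=\Big(\frac1k\sum_i\|\ba_i-\bb_i\|^4\Big)^{1/4},\qquad
\ell_\infty(A)=\max_i\|\ba_i-\bb_i\| .
\]
Our loss is $\ell$. It is within a factor $\sqrt2$ of the averaged sine loss of~\cite{ay}. The other two quantities appear in remainder terms, and they satisfy
\begin{equation}\label{eq:l4}
\ell_4(A)^2\le\ell_\infty(A)\,\ell(A)\le\sqrt2\,\ell(A).
\end{equation}

\noindent
\textbf{Contrast functions:} We measure non-Gaussianity by the characteristic function (CHF) contrast of~\cite{ksbb}, which is $f(t|Z)=\log|\E e^{\mathrm itZ}|^2+t^2\Var Z$. Put $t_0=1/(9K^4)$.

\begin{assumption}\label{as}
For some $K\ge1$ and $\gamma>0$:
\begin{enumerate}\itemsep0em
\item[(a)] $B\in\cM$ and $\|\Sigma\|\le K^2$;
\item[(b)] $\|z_m\|_{\psi_2}\le K$ for every $m$;
\item[(c)] $\sup_{|t|\le t_0}|f(t|z_m)|\ge\gamma$ for every $m$.
\end{enumerate}
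\end{assumption}

Some results need only the following consequence of (b), which we call (b$'$): $\E z_m^4\le2K^4$ for every $m$. Every non-Gaussian source satisfying (b$'$) satisfies (c) for some $\gamma>0$. Indeed, if $f(\cdot|Z)$ vanishes near zero, then the difference of two independent copies of $Z$ is Gaussian, and so is $Z$ by Cram\'er's theorem. In particular, sources with zero kurtosis are allowed.

Throughout, $C$ and $c$ are positive constants that depend only on $K$ and $\gamma$ and may change from line to line. The procedures are tuned using $K$ and $\gamma$.

\medskip\noindent
\textbf{Shortcomings of existing diagnostics:} Suppose that the demixed data have covariance at least $\lambda_0I$. Both terms in the score of~\cite{ksbb} then carry a factor of at most $e^{-\lambda_0\|\bm t\|^2/2}$. Its average over $\bm t\sim N(\bm 0,I)$ is thus at most $2(1+\lambda_0)^{-k/2}$, however bad the candidate is. The convergence bound proved there decays like $n^{-1/2}$ up to logarithms, so it separates two candidates only when $n$ is exponential in $k$. Resampling methods such as Icasso~\cite{icasso} measure the stability of an algorithm, which does not reveal a systematic error. Goodness-of-fit tests~\cite{hmn,lwl} ask whether a noiseless independent component model holds at all. We know of no earlier dimension-free guarantee for the error of a noisy ICA solution.

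\medskip\noindent
\textbf{Related ideas:} Several ingredients of our proofs are borrowed. Derivatives of the log characteristic function were used for ICA in~\cite{yeredor,gvx}, and our update~\eqref{eq:update} is a noise-cancelling version of one step of the gradient iterations in~\cite{fastica,vbr,ksbb}. That a squared norm can be estimated from fewer samples than the vector itself is familiar from covariance testing~\cite{cm} and regression~\cite{kv}. Selection by pairwise tests follows Le Cam and Birg\'e~\cite{birge06}, in the min--max form of~\cite{bbs}. Those tests compare complete distributions, whereas a candidate mixing matrix leaves $\Sigma$ and all the source laws unspecified. Lemma~\ref{lem:pair} is a variant of the Darmois--Skitovich theorem, proved by the classical method of complex zeros~\cite{klr}. Our concentration bound is a nonlinear analogue of the Hanson--Wright inequality~\cite{rv}, proved by the entropy method~\cite{bg,blm}.

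\medskip\noindent
\textbf{Our contributions:}

1) We construct a score that estimates the error of a candidate from a number of samples independent of $k$ (Theorem~\ref{thm:eval}).

2) We construct a Meta algorithm that satisfies an oracle inequality for $\ell^2$, with leading constant $1+\varepsilon$ and stochastic remainder $\log M/(nk)$ (Theorem~\ref{thm:select}). As a consequence, structured mixing matrices can be estimated consistently from a bounded number of samples (Corollary~\ref{cor}).

3) We show that both rates are optimal (Theorem~\ref{thm:lower}).

\section{Main contributions}\label{sec:main}

\subsection{A noise-cancelling update}\label{sec:update}
We first replace the held-out samples by differences of disjoint pairs. From now on, except in the lower bounds, $\bx$ denotes such a difference. It is symmetric, with characteristic function
\[
\phi(\bu)=e^{-\bu^T\Sigma\bu}\prod_m\phi_m(\bu^T\bb_m),\qquad \phi_m(t)=|\E e^{\mathrm itz_m}|^2 .
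\]
We group the differences into blocks $(\bx,\bx',\bx'',\bx''')$. The blocks are divided into parts $0$, $1$ and $2$, each containing $\lfloor n/24\rfloor$ of them. For frequencies $\bu,\bw\in\R^k$ define
\begin{align*}
\chi(\bu,\bw)={}&\sin\big(\bu^T\bx+\bw^T\bx'+(\bu+\bw)^T\bx''\big)+\sin\big(\bw^T\bx+\bu^T\bx'+(\bu+\bw)^T\bx''\big)\\
&-\sin\big((\bu+\bw)^T\bx+\bu^T\bx'+\bw^T\bx''\big).
\end{align*}
Let $G(\bu,\bw)=\E[\chi(\bu,\bw)\bx]$, and let $\widehat G^{(p)}$ be the corresponding average over part $p$.

If $Y$ is symmetric and independent of $\bx$, then $\E[\bx\sin(\bu^T\bx+Y)]=-\nabla\phi(\bu)\,\E\cos Y$. So $G$ is a multiple of $\nabla\log\phi(\bu+\bw)-\nabla\log\phi(\bu)-\nabla\log\phi(\bw)$, in which $\Sigma$ cancels. Write $\psi_m=\log\phi_m$ and $h_m(s,t)=\psi_m'(s+t)-\psi_m'(s)-\psi_m'(t)$. For $\|\bu\|+\|\bw\|\le r_0:=1/(3K^2)$ we obtain
\begin{equation}\label{eq:G}
G(\bu,\bw)=\pi(\bu,\bw)\sum_m h_m(\bu^T\bb_m,\bw^T\bb_m)\,\bb_m,\qquad
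\pi(\bu,\bw):=\phi(\bu)\phi(\bw)\phi(\bu+\bw)\in[\tfrac18,1].
\end{equation}
The range of $\pi$ comes from Lemma~\ref{lem:prelim}. That lemma also gives a finite grid $\cT\subset[0,t_0]$ and a number $\kappa>0$, depending only on $K$ and $\gamma$, such that
\begin{equation}\label{eq:grid}
\max_{t\in\cT}|h_m(t,t)|\ge16\kappa\qquad\text{for every }m .
\end{equation}

For a good candidate, $G(t\bal_i,t\bal_i)$ is nearly a multiple of $\bb_i$. We use part $0$ to estimate this multiple. Let $\bsig_i=(\ba_i^TG(t\bal_i,t\bal_i))_{t\in\cT}$, and define $\widehat\bsig_i$ in the same way from $\widehat G^{(0)}$. The map $\Omega(\bsig)=\bsig/\max(\|\bsig\|^2,\kappa^2)$ is bounded by $1/\kappa$ and is $\kappa^{-2}$-Lipschitz. Define the weights $\bom_i=\Omega(\widehat\bsig_i)$ and the updates
\begin{equation}\label{eq:update}
\widetilde\bb_i=\sum_{t\in\cT}\omega_i(t)\,G(t\bal_i,t\bal_i),\qquad
\widehat\bb_i^{(p)}=\sum_{t\in\cT}\omega_i(t)\,\widehat G^{(p)}(t\bal_i,t\bal_i)\quad(p=1,2).
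\end{equation}
Changing the sign of $\ba_i$ leaves $\bom_i$ unchanged and changes the sign of the updates. When $n\ll k$, the vector $\widehat\bb_i^{(p)}$ is mostly noise. We use it only in inner products that are summed over $i$.

\subsection{Error score}
The distance from $\ba_i$ to $\widetilde\bb_i$ measures small errors accurately, but it can miss large ones. For instance, if two identically distributed sources are rotated by $45^\circ$, each update is parallel to the wrong column. To detect such errors we use
\[
\Theta_{ij}(s,t)=\cov\Big(\cos\big(s\bal_i^T(\bx+\bx')\big),\ \cos\big(t\bal_j^T(\bx-\bx')\big)\Big),\qquad i\ne j .
\]
With $\bu=s\bal_i$ and $\bw=t\bal_j$, this equals $\phi(\bu+\bw)\phi(\bu-\bw)-\phi(\bu)^2\phi(\bw)^2$. It vanishes when $A=B$, whatever $\Sigma$ is. The sample covariance of the two replicates $(\bx,\bx')$ and $(\bx'',\bx''')$ in a block is unbiased for $\Theta_{ij}$. Let $\widehat\Theta^{(p)}_{ij}$ be its average over part $p$.

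With the finite set $\cG\subset[0,t_0]^2$ of Proposition~\ref{prop:global}, the \emph{error score} $\widehat s(A)\ge0$ is given by
\begin{equation}\label{eq:score}
\widehat s(A)^2=\frac1k\bigg[\sum_i\big(\widehat\bb_i^{(1)}-\ba_i\big)^T\big(\widehat\bb_i^{(2)}-\ba_i\big)
+\sum_{i\ne j}\sum_{(s,t)\in\cG}\widehat\Theta^{(1)}_{ij}(s,t)\,\widehat\Theta^{(2)}_{ij}(s,t)\bigg]_+ .
\end{equation}
For confidence $1-\delta$, we compute~\eqref{eq:score} on $2\lceil4\log(2/\delta)\rceil+1$ disjoint batches of equal size and report the median.

\begin{theorem}\label{thm:eval}
Let Assumption~\ref{as} hold, and let $A\in\cM$, $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$. With probability at least $1-\delta$,
\[
|\widehat s(A)-\ell(A)|\le C\ell_4(A)^2+C\sqrt{\frac{\log(2/\delta)}n}
\qquad\text{and}\qquad
\widehat s(A)\ge c\,\ell(A)-C\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{theorem}

By~\eqref{eq:l4}, apart from the additive term, the score is within constant factors of $\ell(A)$ for every candidate, and its relative error is $O(\ell_\infty(A))$. Computing it takes $O(k^3+nk^2)$ operations.

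\subsection{Meta algorithm}\label{sec:meta}
Choosing the smallest score would select at the rate $1/\sqrt n$. We gain a factor $\sqrt k$ by comparing two candidates $A$ and $A'$ directly.

First we \emph{match} them. We reorder and re-sign the columns so that any column of $A$ and any column of $A'$ at distance less than $1/(2K)$, up to sign, receive the same index and the same sign. The remaining columns are paired arbitrarily. This is possible by Lemma~\ref{lem:match}. Put $\bd_i=\ba_i-\ba_i'$, and mark the quantities that belong to $A'$ with a prime. Since all columns are unit vectors,
\begin{equation}\label{eq:linear}
\|A'-B\|_F^2-\|A-B\|_F^2=2\sum_i\bd_i^T\bb_i .
\end{equation}
This is linear in $B$, so we can substitute the updates for $\bb_i$.

A second statistic handles gross disagreements. Let $U=(A')^{-1}A$, with columns $U_i$. Choose a set $\cJ\subset[k]$ for which
\begin{equation}\label{eq:cut}
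\sum_i\|\bd_i\|^2\sum_{j\in\cJ}\sum_{m\notin\cJ}U_{ji}^2U_{mi}^2
\end{equation}
is at least its mean over a uniformly random set. This is a weighted cut, so the greedy algorithm finds such a set. Write $U_i=U_i^++U_i^-$, where the two terms are the restrictions of $U_i$ to $\cJ$ and to its complement, labelled so that $p_i:=\|U_i^+\|^2\ge q_i:=\|U_i^-\|^2$. Define
\[
\bu_i=\frac{(A')^{-T}U_i^+}{p_i},\qquad \bv_i=q_i\,(A')^{-T}U_i^-,\qquad
H(A,A')=\sum_i\sum_{t\in\cT}\omega_i(t)\,\bv_i^T\widehat G^{(1)}(t\bu_i,t\bal_i).
\]
By construction,
\begin{equation}\label{eq:uv}
\bu_i^T\ba_i=1,\qquad \bv_i^T\ba_i=q_i^2,\qquad(\bu_i^T\ba'_m)(\bv_i^T\ba'_m)=0\quad\text{for all }m .
\end{equation}
If $A$ is correct and $q_i>0$, the signals $\bu_i^T\bx$ and $\bv_i^T\bx$ share source $i$. If $A'$ is correct, they share no source, and $H(A,A')$ has mean zero by~\eqref{eq:G}. So $H(A,A')$ is evidence for $A$ against $A'$. Define $H(A',A)$ with the roles exchanged and the same matching, and set
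\begin{equation}\label{eq:T}
T(A',A)=\sum_i\bd_i^T\big(\widehat\bb_i^{(1)}+\widehat\bb_i'^{(1)}\big)+\lambda\big[H(A,A')-H(A',A)\big],\qquad\lambda=C_0/\varepsilon .
\end{equation}
Here $C_0=C_0(K,\gamma)$ is a large constant. Note that $T(A,A')=-T(A',A)$. We set $T(A,A)=0$.

\begin{algorithm}[ht]
\caption{Meta algorithm by pairwise comparison}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} candidates $A_1,\dots,A_M\in\cM$, $n$ held-out samples, $\varepsilon\in(0,1]$
\STATE Compute the weights of each candidate on part $0$ and its updates on part $1$
\FOR{each pair of candidates}
\STATE Match the pair and compute $T$ from~\eqref{eq:T}
\ENDFOR
\RETURN $\widehat A\in\argmin_{A}\max_{A'}T(A,A')$, where $A$ and $A'$ range over the candidates
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} takes $O(M^2(k^3+nk^2))$ operations.

\begin{theorem}\label{thm:select}
Let $M\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $A_*$ be a candidate of least loss. If Assumption~\ref{as} holds and $n\ge C/\varepsilon^2$, then with probability at least $1-\delta$,
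\begin{equation}\label{eq:oracle}
\ell(\widehat A)^2\le(1+\varepsilon)\,\ell(A_*)^2+\frac C\varepsilon\left(\ell_4(A_*)^4+\frac{\log(M/\delta)}{nk}\right).
\end{equation}
The same conclusion holds with (b$'$) in place of (b), provided that $n\ge C\varepsilon^{-2}\log(M/\delta)$ and $T$ is replaced by its median over $2\lceil4\log(M/\delta)\rceil+1$ disjoint batches of equal size.
\end{theorem}

No candidate is assumed to be accurate. With $\varepsilon=1$, \eqref{eq:l4} and \eqref{eq:oracle} give
\begin{equation}\label{eq:crude}
\ell(\widehat A)\le C\ell(A_*)+C\sqrt{\log(M/\delta)/(nk)}
\end{equation}
for every list of candidates. For general $\varepsilon$, the factor in front of $\ell(A_*)^2$ is at most $1+\varepsilon+C\ell_\infty(A_*)^2/\varepsilon$.

\begin{remark}[Size of the held-out sample]
Suppose that the candidates were fitted on $N\gg k$ samples, and that each column of the best one has error of order $\sqrt{k/N}$. Fix $\delta$ and let $\varepsilon\to0$ slowly. Algorithm~\ref{alg} attains $(1+o(1))\,\ell(A_*)$ as soon as $n\gg1+N\log M/k^2$. The score of $A_*$ has relative error $o(1)$ as soon as $n\gg N/k$.
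\end{remark}

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold and let $n\ge C$. Suppose that $B$ lies in a known class $\mathcal B\subset\cM$, which contains an $\eta$-net of size $N(\eta)\ge2$ for the metric $\dist/\sqrt k$. Then there is an estimator such that, with probability at least $1-\delta$,
\[
\ell(\widehat A)\le C\eta+C\sqrt{\log(N(\eta)/\delta)/(nk)} .
\]
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} on the net and apply~\eqref{eq:crude}.
\end{proof}

For a $p$-parameter family with $N(\eta)\le(C/\eta)^p$, the error is $O(\sqrt{p\log(nk)/(nk)})$. If $p\log k=o(k)$, this tends to zero with $n$ fixed, although $\Sigma$ and the $k$ source laws have no structure.

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $k\ge2$, $n\ge1$, $K\ge2$ and $\gamma\le t_0^4/6$, and consider the models that satisfy Assumption~\ref{as}. There is an absolute constant $c>0$ with the following properties.
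\begin{enumerate}\itemsep0em
\item[(a)] For the candidate $A=I$, no test of $\ell(A)=0$ against $\ell(A)\ge c/\sqrt n$ has error probability at most $1/3$ under all models in both hypotheses.
\item[(b)] If $2\le M\le e^{k^2}$, there is a list of at most $M$ candidates such that every selection rule, under some model with $\ell(A_*)=0$, has $\ell(\widehat A)^2\ge c\min\{1,\log M/(nk)\}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\section{Local and global analysis of the statistics}\label{sec:analysis}
Fix any order and signs for the columns of $B$, not necessarily those attaining $\dist(A,B)$. Put
\[
e_i=\|\ba_i-\bb_i\|,\qquad E_4=\sum_ie_i^4,\qquad\nu_i=\min(1,\|\widehat\bsig_i-\bsig_i\|).
\]
Parts (a) and (c) of Assumption~\ref{as} are in force throughout. The first three propositions hold for every realization of part $0$.

\subsection{Local accuracy}
The update is accurate to second order. Moreover, an error in the weights only rescales its main term. This is why crude weights are good enough for selection.

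\begin{proposition}\label{prop:local}
Under (b$'$), we have $\widetilde\bb_i=(1+\zeta_i)\bb_i+\br_i$ with $|\zeta_i|\le C\nu_i$ and $\sum_i\|\br_i\|^2\le CE_4$. Moreover, $\sum_{i\ne j}\Theta_{ij}(s,t)^2\le CE_4$ for all $s,t\in[0,t_0]$.
\end{proposition}

\subsection{Global detection}
The next two results show that gross errors are detected, with constants that do not depend on $k$.

\begin{proposition}\label{prop:global}
Under (b), there is a finite set $\cG\subset[0,t_0]^2$, depending only on $K$ and $\gamma$, such that
\[
\cS:=\sum_i\|\widetilde\bb_i-\ba_i\|^2+\sum_{i\ne j}\sum_{(s,t)\in\cG}\Theta_{ij}(s,t)^2\ \ge\ c\,k\,\ell(A)^2 .
\]
\end{proposition}

\begin{proposition}\label{prop:gross}
Let $A$ and $A'$ be matched, let $D_4=\sum_i\|\bd_i\|^4$, and let $\bar H$ denote $H$ with $G$ in place of $\widehat G^{(1)}$. Under (b$'$),
\[
\bar H(A,A')-\bar H(A',A)\ge cD_4-CE_4-C\sum_i\|\bd_i\|^2\nu_i^2 .
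\]
\end{proposition}

\subsection{Concentration}
The fluctuation of a comparison depends on the distance between the two candidates, and not on $k$.

\begin{proposition}\label{prop:conc}
Let $(\bu_i)$, $(\bw_i)$ and $(\bv_i)$ be the columns of three fixed $k\times k$ matrices of norm at most $C$. Let $Z=\sum_i\bv_i^T(\widehat G^{(p)}-G)(\bu_i,\bw_i)$, and let $y_1,\dots,y_k\in[0,1]$ be fixed. Under (b), for $\tau\ge1$, with probability at least $1-Ce^{-\tau}$,
\[
|Z|\le C\Big(\frac\tau n\sum_i\|\bv_i\|^2\Big)^{1/2}+\frac{C\tau}n,\qquad
\sum_iy_i\nu_i^2\le\frac Cn\Big(\sum_iy_i+\tau\Big).
\]
Under (b$'$), $\E Z^2\le Cn^{-1}\sum_i\|\bv_i\|^2$ and $\E\nu_i^2\le C/n$.
\end{proposition}

\section{Conclusion}
A noisy ICA solution can be evaluated, and the best of several can be matched, from a held-out sample whose size does not grow with the number of sources. This gives the diagnostic sought in~\cite{ksbb} a finite-sample theory with optimal rates.

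The results have limits. They assume bounded condition numbers and known $K$ and $\gamma$. They concern a quadratic loss, while the experiments of~\cite{ksbb} use the $\ell_1$-type Amari index. The constants are not optimized, those in Theorem~\ref{thm:eval} rest on a compactness argument, and we have run no experiments. We do not know whether the $\ell_4$ terms can be removed, or whether Theorem~\ref{thm:eval} holds for heavy-tailed sources.

\appendix
\section{Appendix}
The proofs are arranged as follows.
\begin{itemize}\itemsep0em
\item Section~\ref{app:prelim} contains two preliminary lemmas.
\item Sections~\ref{app:local} and~\ref{app:global} prove Propositions~\ref{prop:local}, \ref{prop:global} and~\ref{prop:gross}.
\item Section~\ref{app:conc} proves Proposition~\ref{prop:conc}.
\item Section~\ref{app:main} proves Theorems~\ref{thm:eval}, \ref{thm:select} and~\ref{thm:lower}.
\end{itemize}
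We often use the Schur test: a nonnegative matrix whose row and column sums are at most $C$ has norm at most $C$. In particular, if $\|P\|\le C$, then the matrix $(P_{ij}^2)$ has bounded norm.

\subsection{Preliminaries}\label{app:prelim}

\begin{lemma}\label{lem:prelim}
Assume (a), (b$'$) and (c). Then $\phi(\bu)\ge1/2$ for $\|\bu\|\le r_0$, and $|\psi_m^{(4)}|\le C$ on $[-r_0,r_0]$. On the set $|s|+|t|\le r_0$, the function $h_m$ is $C$-Lipschitz and
\begin{equation}\label{eq:h}
|h_m(s,t)|\le C|st|\,(|s|+|t|).
\end{equation}
Moreover, there are $\cT$ and $\kappa$, depending only on $K$ and $\gamma$, for which~\eqref{eq:grid} holds.
\end{lemma}
\begin{proof}
A symmetrized source has variance at most $3K^2$, so $\|\cov\bx\|\le5K^4$. The inequality $\cos y\ge1-y^2/2$ gives $\phi\ge1/2$ and $\phi_m\ge1/2$ on the stated ranges. By (b$'$), the first four derivatives of $\psi_m$ are then bounded, so $h_m$ is Lipschitz. As $\psi_m$ is even, $|\psi_m'''(y)|\le C|y|$. Now~\eqref{eq:h} follows from $h_m(s,t)=\int_0^s\!\int_0^t\psi_m'''(y+y')\,dy\,dy'$.

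Write $f(t)=f(t|z_m)=\psi_m(t)-\psi_m''(0)t^2/2$. Then $|f'(t)|\le C|t|^3$ and $h_m(t,t)=f'(2t)-2f'(t)$. Let $h_*=\max_{[0,t_0]}|h_m(t,t)|$. For $0\le t\le t_0$ and any $N\ge1$, telescoping gives
\[
|f'(t)|\le\sum_{j<N}2^jh_*+2^N|f'(t/2^N)|\le2^Nh_*+C4^{-N}.
\]
By (c), $\gamma\le2^Nh_*+C4^{-N}$. Choosing $N$ with $C4^{-N}\le\gamma/2$ gives $h_*\ge c$. Since $h_m$ is Lipschitz, a fine enough grid satisfies~\eqref{eq:grid}.
\end{proof}

\begin{lemma}\label{lem:match}
Any $A,A'\in\cM$ can be matched as in Section~\ref{sec:meta}. After matching, $\|\bd_i\|\le C\min_m\sin\angle(\ba_i,\ba'_m)$, and the same holds with the roles exchanged. Consequently,
\[
\dist(A,A')^2\le\sum_i\|\bd_i\|^2\le C\sum_i\min_m\sin^2\angle(\ba_i,\ba_m')\le C\dist(A,A')^2 .
\]
\end{lemma}
\begin{proof}
The $2k$ vectors $\pm\ba_m$ are at mutual distance at least $\sqrt2/K$, and so are the vectors $\pm\ba'_m$. Each column therefore has at most one signed partner at distance less than $1/(2K)$, and the matching exists. A column that has a partner is matched with its nearest signed column. For any other column, $\|\bd_i\|\le2\le4K\min_{m,\pm}\|\ba_i\pm\ba'_m\|$. Finally, unit vectors satisfy $\sin\angle(\ba,\bb)\le\min_\pm\|\ba\pm\bb\|\le\sqrt2\sin\angle(\ba,\bb)$.
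\end{proof}

\subsection{Local accuracy}\label{app:local}
Let $W=A^{-1}B$, so that $W_{im}=\bal_i^T\bb_m$ and $\|W\|\le K^2$. Column $m$ of $W-I=A^{-1}(B-A)$ has norm at most $Ke_m$. Put $\eta_i=e_i+(\sum_m(W-I)_{im}^4)^{1/4}$. Then
\begin{equation}\label{eq:eta}
|(W-I)_{im}|\le\eta_i\le C,\qquad\sum_i\eta_i^4\le CE_4 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Fix $i$. For $t\in\cT$ put
\[
\pi_t=\pi(t\bal_i,t\bal_i),\qquad s_t=\pi_th_i(tW_{ii},tW_{ii}),\qquad s_t^\circ=\pi_th_i(t,t).
\]
By~\eqref{eq:G} and~\eqref{eq:h},
\[
\|G(t\bal_i,t\bal_i)-s_t\bb_i\|\le C\Big(\sum_{m\ne i}W_{im}^6\Big)^{1/2}\le C\eta_i^2 .
\]
Hence $\|\widetilde\bb_i-(\bom_i^T\bs)\bb_i\|\le C\eta_i^2$. Using $\ba_i^T\bb_i=1-e_i^2/2$, the Lipschitz property of $h_i$, \eqref{eq:grid} and the properties of $\Omega$, in this order, we also get
\begin{equation}\label{eq:weights}
\|\bsig_i-\bs\|\le C\eta_i^2,\qquad\|\bs-\bs^\circ\|\le C\eta_i,\qquad\|\bs^\circ\|\ge2\kappa,\qquad\|\bom_i-\Omega(\bsig_i)\|\le C\nu_i .
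\end{equation}
Suppose that $\eta_i$ is below a small constant. Then $\|\bs\|\ge\kappa$, so $\Omega(\bs)^T\bs=1$ and $|\Omega(\bsig_i)^T\bs-1|\le C\eta_i^2$. Taking $\zeta_i=(\bom_i-\Omega(\bsig_i))^T\bs$ gives $|\zeta_i|\le C\nu_i$ and $\|\br_i\|\le C\eta_i^2$. For larger $\eta_i$ the same bounds hold with $\zeta_i=0$, because $\|\widetilde\bb_i\|\le C$. The first claim now follows from~\eqref{eq:eta}.

The function $\psi_m(y+y')+\psi_m(y-y')-2\psi_m(y)-2\psi_m(y')$ is even in each variable and vanishes on both axes. Its derivative $\partial_y^2\partial_{y'}^2$ is bounded, so its absolute value is at most $Cy^2y'^2$. The same combination of the Gaussian exponent is zero. Since $\exp$ is $1$-Lipschitz on $(-\infty,0]$,
\[
|\Theta_{ij}(s,t)|\le C\sum_mW_{im}^2W_{jm}^2=C(NN^T)_{ij},\qquad N:=(W_{im}^2).
\]
Split $N=N_d+N_o$ into its diagonal and off-diagonal parts. Off the diagonal, $NN^T$ agrees with $N_oN^T+N_dN_o^T$. As $\|N\|,\|N_d\|\le C$, the squared Frobenius norm of this matrix is at most $C\|N_o\|_F^2\le C\sum_i\eta_i^4\le CE_4$.
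\end{proof}

\subsection{Global detection}\label{app:global}

\begin{lemma}\label{lem:pair}
Let Assumption~\ref{as} hold and let $\theta>0$. There are a finite set $\cG\subset[0,t_0]^2$ and $c_\theta>0$, depending only on $\theta$, $K$ and $\gamma$, with the following property. If $i\ne j$ and $|W_{im}|,|W_{jm}|\ge\theta$ for some $m$, then $\max_\cG|\Theta_{ij}|\ge c_\theta$.
\end{lemma}
\begin{proof}
The function $\Theta_{ij}$ is $C$-Lipschitz, so it suffices to bound its supremum over the square from below. Write $(\bal_i^T\bx,\bal_j^T\bx)=(a,b)Z+\by$, where $Z$ is the symmetrized source $m$, the vector $\by\in\R^2$ is independent of $Z$, and $\theta\le|a|,|b|\le K$. Both $Z$ and $\by$ have subgaussian norm at most $C$, whatever $k$ is.

Suppose that the supremum tends to zero along a sequence of models and candidates, possibly of different dimensions. Pass to a subsequence along which $a$, $b$ and the laws of $Z$ and $\by$ converge. The limits are subgaussian. Variances converge and characteristic functions converge locally uniformly, so by (c) the limit $Z$ is neither Gaussian nor constant. The limiting joint characteristic function $\Psi(s,t)=\phi_Z(as+bt)\phi_{\by}(s,t)$ is entire. It satisfies
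\[
\Psi(s,t)\Psi(s,-t)=\Psi(s,0)^2\,\Psi(0,t)^2
\]
on the square, and hence on $\mathbb C^2$.

The entire function $\phi_Z$ has order at most two and is not the exponential of a quadratic. By Hadamard's theorem it has a zero $w\in\mathbb C$. Setting $t=(w-as)/b$ shows that $\Psi(s,0)\,\Psi(0,(w-as)/b)=0$ for all $s\in\mathbb C$. Each factor is an entire function of $s$ that takes the value $1$ somewhere, so this is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Arrange $B$ to attain $\dist(A,B)$. Let $\theta\le1/2$ be a small constant chosen below, and take $\cG$ from Lemma~\ref{lem:pair}. In this proof, only constants with a subscript $\theta$ depend on $\theta$.

Call an entry of $W$ \emph{large} if its absolute value is at least $\theta$. Each row and each column has at most $C/\theta^2$ large entries. Let $W^\circ$ be $W$ with its large entries set to zero, and let $W^\circ_i$ be its $i$th row. Since $\theta\le1/2$, we have $|W^\circ_{im}|\le|(W-I)_{im}|$ for all $i$ and $m$. Thus $\|W^\circ\|_F\le K\dist(A,B)$.

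By~\eqref{eq:G} and~\eqref{eq:h}, $\widetilde\bb_i$ is a combination of the $\bb_m$ with coefficients of size at most $C|W_{im}|^3$. The terms from entries that are not large therefore sum to a vector of norm at most $C\theta^2\|W^\circ_i\|$.

Let $n_0$ be the number of rows with no large entry, and $n_2$ the number with at least two. In a row with no large entry, $\|\widetilde\bb_i\|\le C\theta^2\le1/2$ if $\theta$ is small. Hence $n_0\le4\cS$.

A column with two large entries gives a pair $(i,j)$ with $\max_\cG|\Theta_{ij}|\ge c_\theta$, and each pair arises from at most $C/\theta^2$ columns. So there are at most $C_\theta\cS$ such columns, and $W$ has at most $k+C_\theta\cS$ large entries. Counting by rows, it has at least $k-n_0+n_2$. It follows that $n_0+n_2\le C_\theta\cS$.

If row $i$ has exactly one large entry, in column $m$, then $\sin\angle(\ba_i,\bb_m)\le\|\ba_i-\widetilde\bb_i\|+C\theta^2\|W_i^\circ\|$. For the other $n_0+n_2$ rows we bound the sine by one. Lemma~\ref{lem:match}, applied to $A$ and $B$, gives
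\[
\dist(A,B)^2\le C_\theta\cS+C\theta^4\dist(A,B)^2 .
\]
Choosing $\theta$ so that $C\theta^4\le1/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gross}]
\emph{Step 1: the vectors $\bu_i$ and $\bv_i$.} We have $1/K\le\|U_i\|\le K$, so $p_i\ge1/(2K^2)$ and $\|\bu_i\|\le2K^2$. Thus $t(\|\bu_i\|+\|\bal_i\|)\le r_0$ for $t\in\cT$, and~\eqref{eq:G} applies.

The matrix with columns $U_i^+$ is a sum of two submatrices of $U$ padded with zeros, and so is the matrix with columns $U_i^-$. Hence the matrices with columns $\bu_i$ and $\bv_i$ have norm at most $C$. This is the reason for using one set $\cJ$ for all $i$.

The vector $U_i$ differs from the $i$th standard basis vector by $(A')^{-1}\bd_i$, and one of its two restrictions omits coordinate $i$. Therefore
\begin{equation}\label{eq:q}
q_i\le K^2\|\bd_i\|^2,\qquad\|\bv_i\|\le Kq_i^{3/2},\qquad\sum_i\|\bv_i\|^2\le C\sum_i\|\bv_i\|^{4/3}\le CD_4 .
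\end{equation}
For a uniformly random set, the mean of $p_iq_i$ is
\[
\tfrac14\Big(\|U_i\|^4-\sum_mU_{mi}^4\Big)\ge\tfrac14\|U_i\|^2\Big(\|U_i\|^2-\max_mU_{mi}^2\Big)\ge c\min_m\sin^2\angle(\ba_i,\ba_m')\ge c\|\bd_i\|^2 .
\]
Here we used $\|U_i\|^2-U_{mi}^2=\|(A')^{-1}(\ba_i-U_{mi}\ba'_m)\|^2$ and Lemma~\ref{lem:match}. The cut~\eqref{eq:cut} equals $\sum_i\|\bd_i\|^2p_iq_i$, so it is at least $cD_4$. Since $p_i\le K^2$, the Cauchy--Schwarz inequality gives $\sum_iq_i^2\ge cD_4$.

\emph{Step 2: evidence for $A$.} By~\eqref{eq:G},
\[
\bar H(A,A')=\sum_{i,m}\Xi_{im}\,\bv_i^T\bb_m,\qquad
\Xi_{im}=\sum_{t\in\cT}\omega_i(t)\,\pi(t\bu_i,t\bal_i)\,h_m(t\bu_i^T\bb_m,tW_{im}).
\]
Fix $i$. For $m\ne i$, \eqref{eq:h} and~\eqref{eq:eta} give $|\Xi_{im}|\le C\eta_i|\bu_i^T\bb_m|$. These terms contribute at most $C\eta_i\|B^T\bu_i\|\|B^T\bv_i\|\le C\eta_i\|\bv_i\|$ in absolute value.

For $m=i$, \eqref{eq:uv} gives $|\bu_i^T\bb_i-1|\le C\eta_i$, and~\eqref{eq:weights} gives $\|\bom_i-\bs^\circ/\|\bs^\circ\|^2\|\le C(\eta_i+\nu_i)$. So $\Xi_{ii}$ is within $C(\eta_i+\nu_i)$ of
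\[
\frac{\sum_t\pi_t\,\pi(t\bu_i,t\bal_i)\,h_i(t,t)^2}{\sum_t\pi_t^2\,h_i(t,t)^2}\in[\tfrac18,8].
\]
Also $|\bv_i^T\bb_i-q_i^2|\le\eta_i\|\bv_i\|$. Combining these bounds and using Young's inequality,
\[
\sum_m\Xi_{im}\bv_i^T\bb_m\ge\tfrac18q_i^2-Cq_i^{3/2}(\eta_i+\nu_i)\ge\tfrac1{16}q_i^2-C\eta_i^4-Cq_i\nu_i^2 .
\]
Summing over $i$ gives $\bar H(A,A')\ge cD_4-CE_4-C\sum_i\|\bd_i\|^2\nu_i^2$.

\emph{Step 3: evidence against $A$.} Let $\bu_i'$ and $\bv_i'$ be the vectors used in $H(A',A)$. Step~1 applies to them, and $(\bu_i'^T\ba_m)(\bv_i'^T\ba_m)=0$. Put $y=\bu_i'^T\bb_m$, $w=\bal_i'^T\bb_m$ and $L_{im}=y^2+w^2$. By~\eqref{eq:h}, the $(i,m)$ term of $\bar H(A',A)$ has absolute value at most
\[
C|y|\,|w|\,(|y|+|w|)\,|\bv_i'^T\bb_m| .
\]
If $\bv_i'^T\ba_m=0$, then $|\bv_i'^T\bb_m|\le\|\bv_i'\|e_m$. If $\bu_i'^T\ba_m=0$, then $|y|\le Ce_m$. In both cases the term is at most $CL_{im}\|\bv_i'\|e_m$. The row and column sums of $L$ are bounded. H\"older's inequality and~\eqref{eq:q} therefore give
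\[
|\bar H(A',A)|\le C\Big(\sum_{i,m}L_{im}\|\bv_i'\|^{4/3}\Big)^{3/4}\Big(\sum_{i,m}L_{im}e_m^4\Big)^{1/4}\le CD_4^{3/4}E_4^{1/4}.
\]
Another use of Young's inequality completes the proof.
\end{proof}

\subsection{Concentration}\label{app:conc}
Let $\bxi$ collect the sources and the standardized noise coordinates of the eight observations in one block. Its coordinates are independent with mean zero. Each of $\bx,\bx',\bx'',\bx'''$ is the image of $\bxi$ under a matrix of norm at most $C$. Write $\bxi^j$ for $\bxi$ with coordinate $j$ set to zero.

Call a random vector $\by$ \emph{subgaussian} if $\E e^{\ba^T\by}\le e^{C\|\ba\|^2}$ for all $\ba$. Under (b), $\bxi$ is subgaussian. For such $\by$, and an independent standard Gaussian vector $\bg$,
\begin{equation}\label{eq:quad}
\E e^{\|Q\by\|^2}=\E e^{\sqrt2\,\bg^TQ\by}\le\E e^{2C\|Q^T\bg\|^2}\le e^{C'\|Q\|_F^2}\qquad\text{whenever }\|Q\|\le c .
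\end{equation}
For $Y\ge0$ let $\Ent Y=\E[Y\log Y]-\E Y\log\E Y$. A subscript $j$ on $\E$, $\Var$ or $\Ent$ means that only $\xi_j$ is integrated. We use three standard inequalities~\cite{blm}. They are the Efron--Stein inequality $\Var Y\le\sum_j\E\Var_jY$, the subadditivity $\Ent Y\le\sum_j\E\Ent_jY$, and
\begin{equation}\label{eq:dual}
\E[XY]\le\Ent Y+\E Y\,\log\E e^X .
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\Phi$ be smooth and bounded, with bounded gradient. Suppose that $|\partial_j\Phi(\bxi)-\partial_j\Phi(\bxi^j)|\le\beta_j|\xi_j|$ everywhere, where $\beta_j$ is a function of $\bxi^j$. Put $\Gamma=\|\nabla\Phi\|^2+\sum_j\beta_j^2$. Under (b$'$), $\Var\Phi\le C\,\E\Gamma$. Under (b), if all the $\beta_j$ are at most a small constant $c_0$, then $\E e^{\Phi-\E\Phi}\le\E e^{C\Gamma}$.
\end{lemma}
\begin{proof}
Condition on $\bxi^j$ and put $a=\partial_j\Phi(\bxi^j)$. Then
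\begin{equation}\label{eq:taylor}
|\Phi(\bxi)-\Phi(\bxi^j)-a\xi_j|\le\beta_j\xi_j^2/2,\qquad a^2\le2(\partial_j\Phi(\bxi))^2+2\beta_j^2\xi_j^2 .
\end{equation}
Hence $\Var_j\Phi\le C(a^2+\beta_j^2)\le C\,\E_j[(\partial_j\Phi)^2+\beta_j^2]$. The Efron--Stein inequality gives the first claim.

Now assume (b), and let $\Lambda(\mu)=\log\E_je^{\mu(\Phi-\E_j\Phi)}$. The linear term in~\eqref{eq:taylor} is subgaussian, and the remainder has subexponential norm at most $C\beta_j$. By the Cauchy--Schwarz inequality, $\Lambda(\mu)\le C\mu^2(a^2+\beta_j^2)$ for $|\mu|\le2$.

Fix $\mu\in(0,1]$, and let $\widetilde\E$ be expectation over $\xi_j$ tilted by $e^{\mu\Phi}$. Since $\Lambda$ is convex and nonnegative,
\[
\frac{\Ent_je^{\mu\Phi}}{\E_je^{\mu\Phi}}=\mu\Lambda'(\mu)-\Lambda(\mu)\le\Lambda(2\mu)\le C\mu^2(a^2+\beta_j^2).
\]
Applying~\eqref{eq:dual} with $X=c\xi_j^2$ gives $\widetilde\E\xi_j^2\le C(1+a^2)$. By~\eqref{eq:taylor}, $a^2\le2\widetilde\E(\partial_j\Phi)^2+C\beta_j^2(1+a^2)$. For small $c_0$ this yields $a^2\le4\widetilde\E(\partial_j\Phi)^2+C\beta_j^2$.

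We substitute this bound and sum over $j$. By subadditivity and then~\eqref{eq:dual}, there is a constant $C_1$ with
\[
\Ent e^{\mu\Phi}\le\frac{\mu^2}2\,\E\big[C_1\Gamma e^{\mu\Phi}\big]\le\frac{\mu^2}2\Big(\Ent e^{\mu\Phi}+\E e^{\mu\Phi}\log\E e^{C_1\Gamma}\Big).
\]
Therefore
\[
\frac d{d\mu}\Big(\frac1\mu\log\E e^{\mu\Phi}\Big)=\frac{\Ent e^{\mu\Phi}}{\mu^2\,\E e^{\mu\Phi}}\le\log\E e^{C_1\Gamma}.
\]
Integrating over $(0,1]$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:hw}
Let $\bff=\sin(P\bxi+\bm\vartheta)-\E\sin(P\bxi+\bm\vartheta)$, where the sine acts on each coordinate, $\|P\|\le C$, and $\bm\vartheta$ is fixed. Let $\Phi=\bff^TQ\bxi$.
\begin{enumerate}\itemsep0em
\item[(i)] Under (b$'$), $\Var\Phi\le C\|Q\|_F^2$.
\item[(ii)] Under (b), $\bff$ is subgaussian, and $\log\E e^{\Phi-\E\Phi}\le C\|Q\|_F^2$ whenever $\|Q\|\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
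\emph{Linear functions of $\bff$.} Let $F=\ba^T\bff$. Then $\|\nabla F\|\le C\|\ba\|$ and $|\partial_j^2F|\le\beta_j:=\sum_i|a_i|P_{ij}^2$. The Schur test gives $\sum_j\beta_j^2\le C\|\ba\|^2$. Lemma~\ref{lem:entropy} thus shows that $\|\cov\bff\|\le C$ under (b$'$).

Under (b), let $J=\{j:\beta_j>c_0/2\}$, so that $|J|\le C\|\ba\|^2$. Let $F_0$ be $F$ with the coordinates in $J$ set to zero. For a small constant $c$,
\[
|F-F_0|\le C\|\ba\|\,\|\bxi_J\|\le C'\|\ba\|^2+c\|\bxi_J\|^2 .
\]
Hence $\E e^{2|F-F_0|}\le e^{C\|\ba\|^2}$, and $|\E F_0|\le C\|\ba\|^2$ because $\E F=0$. Lemma~\ref{lem:entropy} applies to $2F_0$. The Cauchy--Schwarz inequality then gives $\E e^F\le e^{C\|\ba\|^2}$.

\emph{The bilinear form.} For $\rho\ge\|Q\|$ put $\bs=\rho\sin(Q\bxi/\rho)$ and $\Phi_\rho=\bff^T\bs$. Let $Q_j$ be column $j$ of $Q$. Comparing the terms of $\partial_j\Phi_\rho=\sum_i(s_i\,\partial_jf_i+f_i\,\partial_js_i)$ at $\bxi$ and at $\bxi^j$, we see that the hypothesis of Lemma~\ref{lem:entropy} holds with
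\[
\beta_j=\sum_i\Big(P_{ij}^2\,|s_i(\bxi^j)|+2|P_{ij}Q_{ij}|+2Q_{ij}^2/\rho\Big)\le C\rho .
\]
Since $|s_i(\bxi^j)|\le|(Q\bxi)_i|+|Q_{ij}\xi_j|$, we also have
\[
\beta_j\le\sum_iP_{ij}^2\,|(Q\bxi)_i|+C\|Q_j\|(1+|\xi_j|).
\]
With $\circ$ denoting the entrywise product,
\[
\nabla\Phi_\rho=P^T\big(\cos(P\bxi+\bm\vartheta)\circ\bs\big)+Q^T\bff+Q^T\big(\bff\circ(\cos(Q\bxi/\rho)-\bm 1)\big).
\]
The first and last terms have norm at most $C\|Q\bxi\|$. So, with a constant that does not depend on $\rho$,
\begin{equation}\label{eq:Gamma}
\Gamma\le C\Big(\|Q\bxi\|^2+\|Q^T\bff\|^2+\sum_j\|Q_j\|^2\xi_j^2+\|Q\|_F^2\Big).
\end{equation}
Under (b$'$), it follows that $\Var\Phi_\rho\le C\|Q\|_F^2$. Letting $\rho\to\infty$ proves (i), by dominated convergence.

Under (b), fix $\rho$ to be a constant so small that $2\beta_j\le c_0$, and then take $\|Q\|$ small enough. Apply Lemma~\ref{lem:entropy} to $2\Phi_\rho$. By H\"older's inequality, and~\eqref{eq:quad} for each of the three random terms in~\eqref{eq:Gamma}, we get $\log\E e^{2(\Phi_\rho-\E\Phi_\rho)}\le C\|Q\|_F^2$. Finally, $|y-\sin y|\le y^2$ gives $|\Phi-\Phi_\rho|\le2\|Q\bxi\|^2/\rho$. By~\eqref{eq:quad}, both $\log\E e^{2|\Phi-\Phi_\rho|}$ and $\E|\Phi-\Phi_\rho|$ are at most $C\|Q\|_F^2$. The Cauchy--Schwarz inequality completes the proof.
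\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
The sines in $\chi$ have mean zero by symmetry. For one block, $\sum_i\chi(\bu_i,\bw_i)\bv_i^T\bx$ is therefore a sum of three forms $\bff^TQ\bxi$, with $\|Q\|\le C$ and $\|Q\|_F^2\le C\sum_i\|\bv_i\|^2$. Under (b$'$), the bound on $\E Z^2$ follows from Lemma~\ref{lem:hw}(i). The bound on $\E\nu_i^2$ follows from $|\chi|\le3$.

Under (b), Lemma~\ref{lem:hw}(ii), H\"older's inequality and the independence of the blocks give
\begin{equation}\label{eq:mgf}
\log\E e^{\mu Z}\le\frac{C\mu^2}n\sum_i\|\bv_i\|^2\qquad\text{for }|\mu|\le cn .
\end{equation}
The tail bound for $Z$ follows by Chernoff's method.

For the weights, fix $t\in\cT$ and let $X_i=\widehat\sigma_i(t)-\sigma_i(t)$. Apply~\eqref{eq:mgf} with $\bv_i$ a multiple of $\ba_i$. This gives $\log\E e^{\sum_i\mu_iX_i}\le C\sum_i\mu_i^2/n$ whenever $\max_i|\mu_i|\le cn$. Take $\mu_i=c_1\sqrt{ny_i}\,g_i$, where $c_1\le1$ is small and the $g_i$ are independent standard Gaussians clipped to $[-\sqrt n,\sqrt n]$. Averaging over the $g_i$ as well,
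\[
\E e^{\sum_i\mu_iX_i}\le\prod_i\E e^{Cc_1^2y_ig_i^2}\le e^{\sum_iy_i}.
\]
On the other hand, $\E e^{hg_i}\ge\exp(c\min(h^2,n))$ for all real $h$. By symmetry and monotonicity, it suffices to check this for $0\le h\le\sqrt n$. For bounded $h$ it follows from $\E e^{hg_i}\ge1+h^2\E g_i^2/2$, and for large $h$ from $\E e^{hg_i}\ge e^{h^2}\,\mathbb P(N(0,1)\ge h)$. Integrating the $g_i$ first therefore gives
\[
\E\exp\Big(cn\sum_iy_i\min(X_i^2,1)\Big)\le e^{\sum_iy_i}.
\]
Since $\nu_i^2$ is at most the sum of $\min(X_i^2,1)$ over $t\in\cT$, Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Proofs of the main theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Arrange $B$ to attain $\dist(A,B)$, so that $E_4=k\ell_4(A)^4$. Consider first one batch, of size $n$, and condition on part $0$. Let $\bm\mu$ be the vector that lists all $\widetilde\bb_i-\ba_i$, and all $\Theta_{ij}(s,t)$ with $i\ne j$ and $(s,t)\in\cG$. Then $\|\bm\mu\|^2=\cS$. Propositions~\ref{prop:local} and~\ref{prop:global} and the triangle inequality give
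\begin{equation}\label{eq:pop}
\big|\sqrt{\cS/k}-\ell(A)\big|\le C\ell_4(A)^2+C\Big(\frac1k\sum_i\nu_i^2\Big)^{1/2},\qquad\sqrt{\cS/k}\ge c\,\ell(A).
\end{equation}

Let $\by$ be the unbiased estimate of $\bm\mu$ from one block. Up to a constant shift, $\by$ consists of a subset of the entries of boundedly many rank one matrices $\bff\bg^T$. For the updates, the two factors are $\bx$ and $(\sum_t\omega_i(t)\chi(t\bal_i,t\bal_i))_i$. For $\Theta$, they are constant multiples of the differences between the two replicates of a vector of cosines. All these factors are subgaussian vectors in $\R^k$, by Lemma~\ref{lem:hw}(ii).

Let $(\bff',\bg')$ be an independent copy of $(\bff,\bg)$. Then $\E(\bff^T\bff')^4\le C\,\E\|\bff\|^4\le Ck^2$, and likewise for $\bg$. The second moment matrix of $\bff\bg^T$, viewed as a vector, therefore has squared Frobenius norm
\[
\E\big[(\bff^T\bff')^2(\bg^T\bg')^2\big]\le Ck^2 .
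\]
Concatenating boundedly many such vectors, deleting coordinates and centering all preserve this order. Hence $\|\cov\by\|\le\|\cov\by\|_F\le Ck$.

The bracket in~\eqref{eq:score} equals $(\bm\mu+\bm\epsilon_1)^T(\bm\mu+\bm\epsilon_2)$, where $\bm\epsilon_1$ and $\bm\epsilon_2$ are independent and centered, with covariance $\cov\by/\lfloor n/24\rfloor$. So $\E(\bm\mu^T\bm\epsilon_p)^2\le C\cS k/n$ and $\E(\bm\epsilon_1^T\bm\epsilon_2)^2\le Ck^2/n^2$. Recall also that $\E\nu_i^2\le C/n$. By the Chebyshev and Markov inequalities, with probability at least $3/4$ over all three parts,
\[
\big|\widehat s(A)^2-\cS/k\big|\le C\sqrt{\cS/(kn)}+C/n,\qquad\frac1k\sum_i\nu_i^2\le C/n .
\]
The first bound implies $|\widehat s(A)-\sqrt{\cS/k}|\le C/\sqrt n$. With~\eqref{eq:pop}, this proves both inequalities for one batch, with additive term $C/\sqrt n$.

These inequalities confine $\widehat s(A)$ to a fixed interval. By Hoeffding's inequality, the median of $r$ batches leaves that interval with probability at most $e^{-r/8}$, which is at most $\delta$ for our choice of $r$. Replacing $n$ by $\lfloor n/r\rfloor$ gives the theorem.
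\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Assume (b). Let $A=A_*$, and let $A'$ be another candidate, matched with $A$. Arrange $B$ to attain $\dist(A,B)$, so that $E_4=k\ell_4(A_*)^4$. Put
\[
L=k\ell(A)^2,\qquad L'=k\ell(A')^2,\qquad D_2=\sum_i\|\bd_i\|^2,\qquad V=\sum_i\|\bd_i\|^2(\nu_i^2+\nu_i'^2).
\]
Lemma~\ref{lem:match} and the triangle inequality give $D_2\le C(L+L')$. Since $\|A'-B\|_F^2\ge L'$, \eqref{eq:linear} gives $2\sum_i\bd_i^T\bb_i\ge L'-L$.

\emph{Bias of the linear term.} Apply Proposition~\ref{prop:local} to both $A$ and $A'$, with the same arrangement of $B$. Note that $\sum_i\|\ba_i'-\bb_i\|^4\le8(E_4+D_4)$. Since $\bd_i^T\ba_i=\|\bd_i\|^2/2$, we have $|\bd_i^T\bb_i|\le\|\bd_i\|(e_i+\|\bd_i\|)$. The Cauchy--Schwarz inequality then gives
\[
\Big|\sum_i\bd_i^T(\widetilde\bb_i+\widetilde\bb_i'-2\bb_i)\Big|\le C\sqrt{V(L+D_2)}+C\sqrt{D_2(E_4+D_4)} .
\]

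\emph{Fluctuations.} Apply the second bound of Proposition~\ref{prop:conc} with $y_i=\|\bd_i\|^2/4$. Then condition on part $0$, and apply its first bound for each $t\in\cT$, to the vectors $\omega_i(t)\bd_i$ and $\omega_i(t)\bv_i$ and to their primed versions. The required operator norm bounds follow from $\|A-A'\|\le2K$ and Step~1 in the proof of Proposition~\ref{prop:gross}. By~\eqref{eq:q}, the following hold with probability at least $1-Ce^{-\tau}$:
\begin{equation}\label{eq:fluct}
\begin{gathered}
V\le\frac{C(D_2+\tau)}n,\qquad
\Big|\sum_i\bd_i^T\big(\widehat\bb_i^{(1)}+\widehat\bb_i'^{(1)}-\widetilde\bb_i-\widetilde\bb_i'\big)\Big|\le C\sqrt{\frac{D_2\tau}n}+\frac{C\tau}n,\\
|H-\bar H|\le C\sqrt{\frac{D_4\tau}n}+\frac{C\tau}n\quad\text{for both orders of the pair.}
\end{gathered}
\end{equation}

\emph{One comparison.} Put $R=E_4+V+\tau/n$. By the bounds above and the arithmetic--geometric mean inequality, the first term of~\eqref{eq:T} is at least
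\[
L'-L-\frac\varepsilon2(L+L')-\frac{C_2}\varepsilon(D_4+R).
\]
By Proposition~\ref{prop:gross} and~\eqref{eq:fluct}, $H(A,A')-H(A',A)\ge c_2D_4-CR$. The constants $C_2$ and $c_2$ do not depend on $\lambda$. Taking $C_0\ge C_2/c_2$ removes $D_4$, and we obtain
\[
T(A',A)\ge L'-L-\frac\varepsilon2(L+L')-\frac C\varepsilon R .
\]
If $n\ge C/\varepsilon^2$, the contribution $CD_2/(\varepsilon n)$ of $V$ is at most $\varepsilon(L+L')/2$. Hence
\begin{equation}\label{eq:compare}
T(A',A_*)\ge(1-\varepsilon)L'-(1+\varepsilon)L-R_*,\qquad R_*:=\frac C\varepsilon\Big(E_4+\frac\tau n\Big).
\end{equation}
This also holds trivially for $A'=A_*$.

\emph{The selected candidate.} Take $\tau=\log(CM/\delta)$. With probability at least $1-\delta$, \eqref{eq:compare} holds for all candidates $A'$. Since $L'\ge L$ and $T$ is antisymmetric, $\max_{A'}T(A_*,A')\le2\varepsilon L+R_*$. By the definition of $\widehat A$,
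\[
(1-\varepsilon)\,k\ell(\widehat A)^2-(1+\varepsilon)L-R_*\le T(\widehat A,A_*)\le\max_{A'}T(A_*,A')\le2\varepsilon L+R_* .
\]
Thus $k\ell(\widehat A)^2\le((1+3\varepsilon)L+2R_*)/(1-\varepsilon)$ for $\varepsilon<1$. Running the argument with $\varepsilon/8$ in place of $\varepsilon$, which only changes $C_0$ and $C$, proves~\eqref{eq:oracle}.

\emph{Four moments.} Assume only (b$'$), and consider one batch. By the last sentence of Proposition~\ref{prop:conc} and the Chebyshev and Markov inequalities, \eqref{eq:fluct} holds with probability at least $3/4$, with $\tau=1$ and larger constants. So does~\eqref{eq:compare}, with $n$ equal to the batch size. The median over an odd number $r$ of batches is antisymmetric. It violates~\eqref{eq:compare} with probability at most $e^{-r/8}\le\delta/M$. The batch size is $\lfloor n/r\rfloor\ge C/\varepsilon^2$, so the previous paragraph applies with $\tau/n$ replaced by $Cr/n$.
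\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof the constants are absolute, and $\bx$ denotes an original observation. Let the sources be uniform signs, and let $\bx=(I+E)\bz+\bg$, where $E$ has zero diagonal, $\|E\|\le1/10$ and $\|\Sigma\|\le2$. Normalizing the columns gives a matrix $B_E\in\mathcal M_2$ and sources $\pm s_m$ with $1\le s_m\le1.1$. Since $\log\cos^2y+y^2\le-y^4/6$ for $|y|<\pi/2$, Assumption~\ref{as} holds.

Each column of $B_E$ is within $1/10$ of the corresponding basis vector, so the identity arrangement is optimal between any two such matrices. A column of $I+E$ is recovered from that of $B_E$ by dividing by its diagonal entry, which is a Lipschitz operation here. Hence
\begin{equation}\label{eq:sep}
\dist(B_E,B_{E'})\ge c\|E-E'\|_F .
\end{equation}
We also use the fact that a $k\times k$ matrix with independent, centered, uniformly subgaussian entries has expected norm $O(\sqrt k)$~\cite{ver}.

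(a) Let $\rho^2=c_1/n$, with $c_1$ small. Under the null, take $E=0$ and $\Sigma=(1+\rho^2)I$. Under the alternative, take $\Sigma=I$ and draw the off-diagonal entries of $E$ independently from $N(0,\rho^2/(k-1))$. With probability at least $0.9$, we have $\|E\|\le1/10$ and $\|E\|_F^2\ge ck\rho^2$. On this event the model is admissible, and $\ell(I)\ge c\rho$ by~\eqref{eq:sep}.

Reveal the sources to the tester. Given the sources, the $k$ vectors $(x_i^{(s)}-z_i^{(s)})_{s\le n}$ are independent centered Gaussians. Their covariance is $(1+\rho^2)I_n$ under the null and $(1+\rho^2)I_n+\rho^2R_i$ under the mixture. Here $R_i\succeq-I_n$ has zero diagonal and off-diagonal entries $(k-1)^{-1}\sum_{m\ne i}z_m^{(s)}z_m^{(s')}$. Since $y-\log(1+y)\le y^2$ for $y\ge-1/2$, the Kullback--Leibler divergence of the mixture from the null is at most
\[
\frac{\rho^4}2\sum_i\E\|R_i\|_F^2\le\frac{\rho^4kn^2}{2(k-1)}\le c_1^2 .
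\]
By Pinsker's inequality, the total variation distance is at most $0.1$ for small $c_1$. The two worst-case error probabilities of any test therefore sum to at least $0.8>2/3$.

(b) Consider sign matrices $S$ with zero diagonal. At least half of them have norm at most $C\sqrt k$. By Hoeffding's inequality, a Hamming ball of radius $k(k-1)/8$ contains at most a fraction $e^{-ck^2}$ of all such matrices. Greedy packing, or a pair $\pm S$ when $k$ is small, gives at least $\max(2,e^{ck^2})$ matrices of norm at most $C\sqrt k$ that differ pairwise in at least $k(k-1)/8$ entries. Keep $M'\le M$ of them, with $M'\ge2$ and $\log M'\ge c\log M$.

Put $E=\rho S/\sqrt k$ with $\rho^2=c_1\min\{1,\log M/(nk)\}$, and take $\Sigma=I$. For small $c_1$ we have $\|E\|\le1/10$. The candidates are the matrices $B_E$. By~\eqref{eq:sep}, when one of them is the truth, each of the others has $\ell^2\ge c\rho^2$. Revealing the sources shows that the divergence between any two of these $n$-sample laws is at most
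\[
\frac n2\|E-E'\|_F^2\le2nk\rho^2\le0.7\log M' .
\]
Birg\'e's inequality~\cite{birge05} states that if $M'\ge2$ laws have pairwise divergences at most $\bar K$, then under one of them any given rule identifies the true law with probability at most $\max(0.71,\bar K/\log M')$. So, under one of our models, the rule returns a wrong candidate with probability at least $0.29>1/4$.
\end{proof}

\end{document}
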